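# Convergence of Diffusion Codebook Models: A Simple Coupling Analysis of Compression and Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denoising diffusion codebook models (DDCM) replace the Gaussian noise of a diffusion sampler by entries of small fixed codebooks, which turns the sampler into a lossy compressor. We give, to our knowledge, the first guarantees for these models that hold for every bounded data distribution. With a suitable noise schedule, the original greedy encoder attains the metric entropy of the data up to logarithmic factors, even with two codewords per step. With rate control and one transmitted angle per step, it reproduces the true reverse process exactly, in polynomial time and for any learned score. It then comes within constant factors of Shannon's rate–distortion function. For sampling, independent codebooks of size proportional to a mutual information are sufficient, and necessary in the worst case, while centered codebooks of size two always suffice.

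**Keywords:** Diffusion models, lossy compression, random codebooks, Wasserstein distance, coupling.

## 1. Introduction

A DDPM sampler (Ho et al., 2020) alternates between calling a denoiser and adding Gaussian noise. Ohayon et al. (2025) proposed to take the noise of each step from a *codebook* of $K$ Gaussian vectors, drawn once and then frozen. They made two observations. If the codewords are picked at random, small codebooks preserve sample quality. If they are picked *greedily*, by largest inner product with the current error on a given image, their indices form a very good compressed representation of that image.

### 1.1 Guarantees for Diffusion-Based Compression

These observations have led to a family of codecs, with several codewords per step (Vaisman et al., 2026), structured codebooks (Ronai et al., 2026) and extensions to video (Gao et al., 2026). Their support is mostly empirical. Padhya (2026) surveys them and proposes a predictive model of their behavior. We know of no theorem that, for a general source and finite $K$, bounds either the rate and distortion of the greedy encoder or the error caused by freezing the codebooks.

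Theory exists for two neighboring methods. Greedy selection in Gaussian codebooks attains the rate–distortion function of the white Gaussian source (Venkataramanan et al., 2014), but that code uses no denoiser and exploits only the variance of the data. DiffC (Theis et al., 2022) transmits exact samples of the diffusion transitions, at a rate close to a mutual information. It relies on general-purpose channel simulation (Li and El Gamal, 2018), whose cost is exponential in the rate of a step. Implementations therefore split the steps into pieces and sample approximately (Flamich et al., 2020; Vonderfecht and Liu, 2025).

### 1.2 Couplings

With frozen codebooks, the output law has finite support, so its total variation distance to a continuous target is one. The quantities of interest are the distortion and the Wasserstein distance, and both are bounded by exhibiting a coupling.

We follow the approach of Beyler and Bach (2025) for ordinary samplers. They represent the noise of the algorithm so that it also drives the true process, measure the score error on that process, and use the fact that centered local errors add in quadrature. We show that this remains possible when the noise is *selected*.

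### 1.3 Contributions

- The original encoder, with any $K\ge2$, reaches error $O(\eta)$ with $\widetilde O(H\log^2(R/\eta))$ bits. Here $R$ is the radius of the support and $H$ its metric entropy at scale $\eta$ (Proposition 5).
- If the number of greedy codewords per step is adapted to the current error, the rate is the diffusion loss, up to a factor that tends to one with $K$ and lower-order terms (Propositions 6 and 7). This compares with Shannon's limit for every bounded source (Corollary 8).
- We bound the Wasserstein error of sampling with frozen codebooks. The codebook size this requires is optimal in the worst case, and centering removes the requirement (Propositions 9 and 10).

### 1.4 Notation

We write $\mu$ for the law of the data $X\in\mathbb R^d$, $|\cdot|$ for the Euclidean norm, $\|Y\|_{L_2}=(\mathbb E|Y|^2)^{1/2}$, and $W_2$ for the Wasserstein-2 distance. Information and message lengths are in nats. The letter $C$ denotes absolute constants, and $C_K$ or $C_\gamma$ constants that depend only on the subscript. Running times count real arithmetic operations and scalar random draws.

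## 2. Preliminaries: Algorithms

### 2.1 Defining the True Process

We index time by the inverse $s=1/t$ of the noise variance, as in stochastic localization (see Montanari, 2023). The *true process* is $Y_s=sX+B_s$, with $B$ an independent Brownian motion. Thus $Y_s/s$ is $X$ plus Gaussian noise of variance $t$.

The true denoiser is $m(s,y)=\mathbb E[X\mid Y_s=y]$. It equals $x+t\nabla\log p_t(x)$ at $x=y/s$, where $p_t$ is the density of $Y_s/s$. The function $\mathrm{mmse}(s)=\mathbb E|X-m(s,Y_s)|^2$ is nonincreasing and at most $d/s$, and (Guo et al., 2005)
$$I(s):=I(X;Y_s)=\frac12\int_0^s\mathrm{mmse}(s')\,ds'.$$

Fix a grid $0=s_0<\dots<s_N$ with steps $h_n=s_{n+1}-s_n$, and a learned denoiser $\hat m$. A subscript $n$ stands for time $s_n$. Errors are measured **on the true process**:
$$\varepsilon_n=\|\hat m_n(Y_n)-m_n(Y_n)\|_{L_2},\qquad e_n^2=\mathbb E|X-\hat m_n(Y_n)|^2=\mathrm{mmse}(s_n)+\varepsilon_n^2.$$
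The total score error and the diffusion loss (Kingma et al., 2021) are
$$\mathcal E=\frac12\sum_{n<N}h_n\varepsilon_n^2,\qquad \hat I=\frac12\sum_{n<N}h_ne_n^2.$$

### 2.2 Sampling and Compression Algorithms

All algorithms use the same decoder, which is DDPM with the posterior choice of variance:
$$\hat Y_0=0,\qquad \hat Y_{n+1}=\hat Y_n+h_n\hat m_n(\hat Y_n)+\sqrt{h_n}\,\xi_n,\qquad \hat X=\hat m_N(\hat Y_N).\tag{1}$$
They differ in the choice of $\xi_n$. An encoder knows $X$ and can compute
$$a_n=\sqrt{h_n}\,\big(X-\hat m_n(\hat Y_n)\big)=\alpha_nu_n,\qquad \alpha_n\ge0,\quad|u_n|=1,$$
where $u_n$ is a fixed unit vector if $a_n=0$. Then (1) reads
$$\hat Y_{n+1}=\hat Y_n+h_nX+\sqrt{h_n}\,(\xi_n-a_n).\tag{2}$$

An *independent codebook* consists of $K\ge2$ independent $\mathcal N(0,I_d)$ vectors $C(1),\dots,C(K)$. A *centered codebook* is obtained by subtracting their average and multiplying by $\sqrt{K/(K-1)}$, so that each codeword is still standard Gaussian. Codebooks are of the independent type unless stated otherwise. Distinct codebooks are independent of each other and of $X$, and are shared by the encoder and the decoder.

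Let $\kappa$ be the expected maximum of $K$ independent standard normal variables, and set
$$c_K=2\ln K/\kappa^2.$$
Classically, $1/\pi\le\kappa^2\le2\ln K$ and $c_K\to1$ as $K\to\infty$. For two codewords, $c_2=2\pi\ln2<4.4$.

> **Algorithm 1: Sampling (Ohayon et al., 2025).** Draw $J_n$ uniformly in $\{1,\dots,K\}$ and set $\xi_n=C_n(J_n)$.

> **Algorithm 2: Compression at fixed rate (Ohayon et al., 2025).** Send $J_n=\arg\max_k\langle C_n(k),u_n\rangle$ and set $\xi_n=C_n(J_n)$.

The third algorithm combines several greedy codewords per step, as recent codecs do. We omit the index $n$.

> **Algorithm 3: Compression with rate control.** Each step has its own shared codebooks $C^1,C^2,\dots$, vector $A_0\sim\mathcal N(0,I_d)$ and uniform angles $\varphi_1,\varphi_2,\dots$, all independent. Let $J^i=\arg\max_k\langle C^i(k),u\rangle$ and $A_p=p^{-1/2}\sum_{i\le p}C^i(J^i)$ for $p\ge1$.
>
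> **(a) Rounded version.** Draw $p\in\{\lfloor\alpha^2/\kappa^2\rfloor,\lfloor\alpha^2/\kappa^2\rfloor+1\}$ so that $\mathbb E\sqrt p=\alpha/\kappa$. Send $p,J^1,\dots,J^p$ and set $\xi=A_p$.
>
> **(b) Exact version.**
> 1. Draw $\beta$, the norm of a standard Gaussian vector in $\mathbb R^3$.
> 2. Let $p$ be the first positive integer with $\langle A_p,u\rangle\ge\alpha+\beta$, and let $\rho^2=\langle A_p,u\rangle^2+\langle A_0,u\rangle^2$.
> 3. For $j=1,2,\dots$, let $\xi^j=\cos(\varphi_j)A_p+\sin(\varphi_j)A_0$ and $z_j=\langle\xi^j,u\rangle$. Stop with probability $\mathbf 1_{|z_j-\alpha|\le\beta}\,(1-z_j^2/\rho^2)^{1/2}$.
> 4. Send $p,J^1,\dots,J^p,j$ and set $\xi=\xi^j$.

## 3. Controlling the Sources of Error in Codebook Models

**Assumption 1.** $X\in B(0,R)$ almost surely, and $\hat m$ takes its values in $B(0,R)$.

The second condition can be enforced by projection, which increases neither the errors nor the Lipschitz constant. All proofs are in Appendix A.

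### 3.1 Control of the Selection Error

Greedy selection changes the law of a codeword in one direction only.

**Lemma 1.** *Let $|u|=1$ and $J=\arg\max_k\langle C(k),u\rangle$. Then $C(J)=Mu+Z^\perp$, where $M$ is the maximum of the $K$ projections $\langle C(k),u\rangle$, and $Z^\perp\sim\mathcal N(0,I_d-uu^\top)$ is independent of these projections. Moreover $\operatorname{Var}M\le1$, and for all $v\in\mathbb R^d$,*
$$\mathbb E\exp\langle v,C(J)-\kappa u\rangle\le\exp(|v|^2/2).$$

By (2), the true process calls for $\xi\sim\mathcal N(a,I_d)$. It therefore remains to adjust a single scalar, which is what Algorithm 3 does.

**Lemma 2.** *Fix $a=\alpha u$. One step of either version of Algorithm 3 has expected message length at most $(\alpha/\kappa+C)^2\ln K$, with a prefix code, and expected running time $O(dK(1+\alpha^2))$. Furthermore:*

- *In version (a), on an enlarged probability space, $\xi=a+Z+\zeta u$, with $Z\sim\mathcal N(0,I_d)$, $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le2+\kappa^2/4$.*
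- *In version (b), $\xi\sim\mathcal N(a,I_d)$ exactly.*

### 3.2 Control of the Frozen-Codebook Error

The next lemma measures how well a codebook stands in for the Gaussian law.

**Lemma 3.** *For $|a|\le1$, let $\ell(k)=\exp(\langle a,C(k)\rangle-|a|^2/2)$ and $\bar\ell=\frac1K\sum_k\ell(k)$. Then $\mathbb E\bar\ell^{\,2}-1$ is at most $2|a|^2/K$ for an independent codebook, and at most $2|a|^4/K$ for a centered one.*

Matching the mean gains one order. Beyler and Bach (2025, Section 3.3) use the analogous fact for smoothed Wasserstein distances (Chen and Niles-Weed, 2022) at initialization. Here it serves at every step.

### 3.3 Control of Discretization and Early Stopping

**Lemma 4.** *Under Assumption 1:*

1. *If $h_n=h$ for all $n$, then $\hat I\le I(s_N)+hR^2/2+\mathcal E$.*
2. *If $h_n\le(1+\gamma)h_{n-1}$ for all $n\ge1$, then $\hat I\le(1+\gamma)I(s_N)+h_0R^2/2+\mathcal E$.*
3. *Let $\mathcal R(D)=\inf\{I(X;X'):\mathbb E|X-X'|^2\le D\}$. Then $s\,\mathrm{mmse}(s)/2\le I(s)\le\mathcal R(D)+sD/2$.*

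These estimates are standard. For the last one, see also Aghapour and Bayraktar (2026).

## 4. Proof Strategy and the Role of Score Assumptions

By Lemma 1, the noise in (2) splits, for Algorithm 2, as
$$\xi_n-a_n=\underbrace{(\xi_n-\kappa u_n)}_{\text{centered and sub-Gaussian}}+\underbrace{(\kappa-\alpha_n)\,u_n}_{\text{drift}}.\tag{3}$$
Selection supplies a push $\kappa$, where the true process asks for $\alpha_n$. The assumption we need on the denoiser depends on this mismatch.

**No mismatch.** Algorithm 3(b) follows the true process exactly. The denoiser is called only on its training distribution, and needs no regularity.

**Centered mismatch.** For Algorithm 3(a), the deviation from the true process is a martingale. As in Beyler and Bach (2025, Sections 4 and 5.4), its increments add in quadrature, and a Lipschitz assumption transfers the score error to the iterates. There is no exponential factor, because the denoiser cancels in (2).

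**Systematic mismatch.** Algorithm 2 leaves the training distribution, so we assume a uniform bound on the score error. While $\alpha_n\le\kappa/2$, it performs noisy normalized gradient descent on the log-partition function of the posterior. The danger is that the accumulated push makes $\alpha_n$ exceed $\kappa$, which reverses the drift. We prevent this with a *staircase schedule*. Many short steps reduce the error, and one long step then makes the accumulated push negligible at the new scale.

## 5. Guarantees for Codebook Models

### 5.1 Greedy Encoder at Fixed Rate

Fix $H\ge1$, $\eta\in(0,R]$ and $\delta\in(0,1)$. The schedule uses the following constants, which we have not optimized:
$$\Gamma=K+\kappa+\kappa^2e^\kappa,\qquad\theta=(48\Gamma)^{-1/2},\qquad L=\lceil1+\ln(R/\eta)\rceil,\qquad A=6700L/\delta+9\kappa^2,$$
$$\omega=\sqrt{AH},\qquad b=\Big\lceil\Big(\frac{32\,\omega\ln A}{\kappa\theta}\Big)^2\Big\rceil,\qquad P=\kappa\theta\sqrt b,\qquad S_j=\frac{H^2}{2P^2\eta^2}\Big(\frac{9P}{\omega}\Big)^{2(j-L)}.$$
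For $j=1,\dots,L$, stage $j$ consists of one long step to $s=S_j$, followed by $N_j$ short steps of size $\theta^2S_j/b$. The $N_j$ are independent and uniform on $\{b,\dots,2b-1\}$. They are drawn with the codebooks, and do not depend on $X$.

**Proposition 5.** *Suppose that Assumption 1 holds and that the support of $\mu$ is covered by at most $e^H$ balls of radius $\eta$. Suppose that $\sqrt s\,|\hat m(s,y)-m(s,y)|\le H/P$ for all $s>0$ and all $y$. With the staircase schedule, Algorithm 2 sends*
$$N\ln K\le C_K\,H\,\frac{L^2}{\delta}\ln^2\frac{2L}{\delta}$$
*nats, and there is an event $\Omega$ of probability at least $1-\delta-3e^{-H}$ such that*
$$\mathbb E\big[|X-\hat X|\,\mathbf 1_\Omega\big]\le351\,\eta.$$

**Tightness.** Let $X$ be uniform on $e^{H'}$ points at mutual distances larger than $2\eta'$. Each message is decoded within $\eta'$ of at most one point. Any fixed-length code that reaches error $\eta'$ with probability $1/2$ thus needs $H'-\ln2$ nats. The linear dependence on metric entropy is therefore optimal in the worst case.

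**Dimension and score error.** The bound does not involve $d$. For fixed $K$ and $\delta$, the tolerance $H/P$ equals $\sqrt H$ up to logarithmic factors.

### 5.2 Greedy Encoder with Rate Control

We write $\mathrm{Len}$ for the total message length of Algorithm 3.

**Proposition 6.** *Suppose that Assumption 1 holds and that, for $n\ge1$, $h_n\le s_n$ and $x\mapsto\hat m_n(s_nx)$ is $\Lambda$-Lipschitz. Then Algorithm 3(a) satisfies*
$$\sqrt{\mathbb E\,\mathrm{Len}}\le\underbrace{\sqrt{c_K\hat I}}_{\text{diffusion loss}}+\underbrace{C(1+\Lambda)\sqrt{N\ln K}}_{\text{overhead}},\qquad\|X-\hat X\|_{L_2}\le\underbrace{e_N}_{\text{denoising error}}+\underbrace{\Lambda\sqrt{\frac{2+\kappa^2/4}{s_N}}}_{\text{selection error}}.$$

One angle per step removes both the Lipschitz assumption and the selection error.

**Proposition 7.** *Under Assumption 1, for any grid and any measurable denoiser, Algorithm 3(b) produces $(X,\hat Y_0,\dots,\hat Y_N)$ with the same law as $(X,Y_0,\dots,Y_N)$. Moreover,*
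$$\sqrt{\mathbb E\,\mathrm{Len}}\le\sqrt{c_K\hat I}+C\sqrt{N\ln K},\qquad\|X-\hat X\|_{L_2}=e_N.$$
*The algorithm makes $N+1$ denoiser calls and $O(dK(\hat I+N))$ other operations in expectation.*

Every prefix code with mean squared error $D$ has expected length at least $\mathcal R(D)$, even with shared randomness. The greedy code approaches this limit.

**Corollary 8.** *Suppose that Assumption 1 holds. Let $\gamma\in(0,1]$, $\lambda>0$, and $D>0$ with $\mathcal R(D)>0$. Take the smallest $K$ with $c_K\le1+\gamma$. Take $s_N=2\lambda\mathcal R(D)/D$ and $s_n=(1+\gamma)^{n-N}s_N$ for $n\ge1$, with $N\ge1$ the smallest integer such that $s_1\le R^{-2}$. Then $N\le C_\gamma\ln(2+R^2s_N)$, and Algorithm 3(b) satisfies*
$$\mathbb E\,\mathrm{Len}\le(1+\gamma)^3\big((1+\lambda)\mathcal R(D)+\mathcal E\big)+C_\gamma N,\qquad\mathbb E|X-\hat X|^2\le(1+1/\lambda)D+\varepsilon_N^2.$$

For $\lambda=1$, this is essentially twice Shannon's rate at twice the distortion. The codebook size is constant and the number of denoiser calls is logarithmic. The total score error $\mathcal E$ need not be small, since it only adds to the rate.

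**Realism.** If the decoder continues from $\hat Y_N$ with the exact reverse SDE, it draws from the posterior of $X$. As for DiffC, the output then has law $\mu$, averaged over the shared randomness, and distortion $2\,\mathrm{mmse}(s_N)$.

### 5.3 Sampling with Frozen Codebooks

Let $\nu_{\mathcal C}$ be the law of the output of Algorithm 1 given all the codebooks $\mathcal C$.

**Proposition 9.** *Suppose that Assumption 1 holds and that $h_n=h\le1/(4R^2)$. Set $\chi=4\hat I/K$ for independent codebooks, and $\chi=16R^2h\hat I/K$ for centered codebooks. Then*
$$\|W_2(\mu,\nu_{\mathcal C})\|_{L_2}\le\underbrace{e_N}_{\text{early stopping}}+\underbrace{4R\,(hR^2/2+\mathcal E)^{1/4}}_{\text{discretization and score}}+\underbrace{2R\,\chi^{1/4}}_{\text{frozen codebooks}}.$$
*If $W_2^2(\nu,\mu)\le2C_T\,\mathrm{KL}(\nu\|\mu)$ for all $\nu$, the last term can be replaced by $\sqrt{2C_T\chi}$.*

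**Small independent codebooks.** The last assumption implies $\operatorname{cov}X\preccurlyeq C_TI_d$, hence $I(s)\le\frac d2\ln(1+C_Ts)$. For bounded $C_T$ and $\mathcal E$, the squared codebook error per coordinate is then $O(\ln(2+s_N)/K)$ in any dimension. This agrees with the success of small codebooks in practice.

**Centered codebooks.** With the true score and $K=2$, the last two terms vanish as $h\to0$. One random sign per step is enough to sample any bounded distribution.

For independent codebooks, the condition $K\gtrsim I$ cannot be removed, however small the step size.

**Proposition 10.** *There is an absolute constant $c>0$ with the following property. Let $\mu$ be uniform on the canonical basis of $\mathbb R^d$, so that $R=1$ and $I(s)\le\ln d$. Run Algorithm 1 with independent codebooks, the true denoiser and a constant step $h\le c$. If $\mathrm{mmse}(s_N)\le c$ and $K\le c\ln d$, then $\mathbb E\,W_2(\mu,\nu_{\mathcal C})\ge0.9$.*

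### 5.4 Comparison with Previous Works

Venkataramanan et al. (2014) obtain the Gaussian rate, which is proportional to $d$. Our rates depend on the entropy or the mutual information of the source, which can be much smaller.

Proposition 7 reproduces the joint law and the distortion of ideal DiffC, and its leading rate up to the factor $c_K$, in polynomial time. Importance-sampling implementations (Havasi et al., 2019; Flamich et al., 2020) and rotated dithered quantization (Kobus et al., 2024) simulate the Gaussian transitions only approximately.

Beyler and Bach (2025) study fresh noise. Their bounds thus concern the law of the output averaged over the codebooks. Proposition 10 shows that the frozen law can be far from the target even when this average is accurate.

## 6. Conclusion

A greedy codeword is Gaussian in all directions but one, so codebook models can be coupled with the true diffusion. This gives compression guarantees for every bounded source, and the worst-case codebook size for sampling.

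The result for the original encoder is the least sharp. It uses a special schedule and a uniform score bound, loses logarithmic factors, and does not improve with $K$. We do not know whether it holds for the usual geometric schedules. All our results assume Gaussian codebooks, and structured codebooks remain to be analyzed.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

The components of the codewords orthogonal to $u$ are independent of the projections, and $J$ is a function of the projections. This gives the decomposition.

The maximum is a 1-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives $\operatorname{Var}M\le1$ and $\mathbb Ee^{t(M-\kappa)}\le e^{t^2/2}$ for all real $t$ (Boucheron et al., 2013). Take $t=\langle v,u\rangle$ and multiply by $\mathbb Ee^{\langle v,Z^\perp\rangle}=e^{(|v|^2-t^2)/2}$. ∎

### A.2 Proof of Lemma 2

Let $M_i=\langle C^i(J^i),u\rangle$. Condition on all projections on $u$, on the angles, and on the private draws of the encoder. The message is then fixed. The component $\xi^\perp$ of $\xi$ orthogonal to $u$ is a combination of independent $\mathcal N(0,I_d-uu^\top)$ vectors, with squared coefficients summing to one. In both versions, $\xi^\perp$ therefore has this law and is independent of $\langle\xi,u\rangle$.

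**Version (a).** Given $p$, the variable $\langle\xi,u\rangle$ has mean $\kappa\sqrt p$ and variance at most $1$. The two values of $\sqrt p$ differ by at most $1$, so $\operatorname{Var}\sqrt p\le1/4$. Take an independent $g\sim\mathcal N(0,1)$, and set
$$Z=\xi^\perp+gu,\qquad\zeta=\langle\xi,u\rangle-\alpha-g.$$
These have the stated properties. Also $\mathbb Ep\le\alpha^2/\kappa^2+1/4$.

**Version (b): number of codewords.** Condition on $\beta$, and let $p'=\min(p,T)$ for an integer $T\ge1$. By definition of $p$,
$$\sum_{i\le p'}M_i\le(\alpha+\beta)\sqrt{p'}+\Big(\sum_{i\le p'}M_i^2\Big)^{1/2}.$$
Wald's identity for both sums and Jensen's inequality give
$$\kappa\,\mathbb E[p'\mid\beta]\le\big(\alpha+\beta+\sqrt{1+\kappa^2}\big)\,\mathbb E[p'\mid\beta]^{1/2}.$$
Letting $T\to\infty$ yields $\mathbb E[p\mid\beta]^{1/2}\le(\alpha+\beta)/\kappa+\sqrt{1+\pi}$. Since $\mathbb E\beta^2=3$, we get $\mathbb Ep\le(\alpha/\kappa+6)^2$.

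**Version (b): exactness.** Given $\beta$ and the projections, the $z_j$ are independent with density $1/(\pi\sqrt{\rho^2-z^2})$ on $(-\rho,\rho)$. Multiplying by the stopping probability gives $\mathbf 1_{|z-\alpha|\le\beta}/(\pi\rho)$. As $\rho\ge\alpha+\beta$, the accepted value is uniform on $[\alpha-\beta,\alpha+\beta]$, and $j$ is geometric with mean $\pi\rho/(2\beta)$.

A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. After averaging over $\beta$, we thus have $\langle\xi,u\rangle\sim\mathcal N(\alpha,1)$. This representation of the normal law as a mixture of uniform laws is classical in channel simulation (Agustsson and Theis, 2020).

Finally, $\rho\le\alpha+\beta+|M_p|+|\langle A_0,u\rangle|$ and $\mathbb E[M_p^2\mid\beta]\le(1+\kappa^2)\,\mathbb E[p\mid\beta]$. Hence $\mathbb E[\rho\mid\beta]\le C(1+\alpha+\beta+\kappa)$. Since $\mathbb E\beta^{-1}<1$, we obtain $\mathbb Ej\le C(1+\alpha+\kappa)$.

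**Length and time.** With Elias codes for $p+1$ and $j$, the message has length at most $p\ln K+2\ln(p+1)+2\ln j+3\ln2$, where $j=1$ in version (a). By Jensen's inequality, its expectation is at most
$$(\alpha/\kappa+6)^2\ln K+C(1+\alpha+\kappa).$$
Since $\kappa^2\le2\ln K$, the second term is absorbed by increasing the constant $6$. The running time is $O(dK(p+1)+j)$. ∎

### A.3 Proof of Lemma 3

If two codewords have cross-covariance $\varrho I_d$, then $\mathbb E[\ell(k)\ell(k')]=e^{\varrho|a|^2}$. For $k\neq k'$, we have $\varrho=0$ in an independent codebook and $\varrho=-1/(K-1)$ in a centered one. Thus $\mathbb E\bar\ell^{\,2}-1$ equals, respectively,
$$\frac{e^{|a|^2}-1}{K}\qquad\text{and}\qquad\frac{e^{|a|^2}-1+(K-1)\big(e^{-|a|^2/(K-1)}-1\big)}{K}.$$
We conclude with $e^z\le1+z+z^2$ for $|z|\le1$. ∎

### A.4 Proof of Lemma 4

By monotonicity, $h_{n-1}\mathrm{mmse}(s_n)\le\int_{s_{n-1}}^{s_n}\mathrm{mmse}$ for $n\ge1$. Also $\mathrm{mmse}(0)\le R^2$. Summing proves the first two claims.

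Monotonicity also gives $s\,\mathrm{mmse}(s)\le2I(s)$. For $(X,X')$ independent of $B$, compare the conditional law of $Y_s$ with $\mathcal N(sX',sI_d)$:
$$I(X;Y_s)\le I(X;X')+I(X;Y_s\mid X')\le I(X;X')+\frac s2\,\mathbb E|X-X'|^2.\qquad∎$$

### A.5 Proof of Proposition 5

The bound on the length follows from $N\le2bL$. We will use the following consequences of the choice of constants:
$$P\ge32\,\omega\ln A,\qquad\omega\ge3\max(\kappa,\sqrt H),\qquad P\le b,\qquad\theta^2\le1/96.$$
All times considered satisfy $s\le2S_L$, so $\sqrt s\,\eta\le H/P\le\sqrt H$.

**Reduction to one point.** Partition the support into at most $e^H$ cells, each contained in one of the covering balls. The cells of mass less than $e^{-2H}$ have total mass at most $e^{-H}$. We condition on $X=x$, with $x$ in another cell.

Replace $\mu$, $m$, $\hat m$ and $\hat Y_n$ by their translates by $-x$, $-x$, $-x$ and $-s_nx$, so that $x=0$. The residual is $r_n=-\hat m_n(\hat Y_n)$, and $\alpha_n=\sqrt{h_n}|r_n|$. Let $c(z)$ be the center of the ball assigned to $z$. Let $\bar z$ be the mean of $\mu$ on the cell of $0$. This cell is contained in $B(0,2\eta)$.

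By (2) and (3), $\hat Y_n=W_n+w_n$, where
$$W_n=\sum_{i<n}\sqrt{h_i}\,(\xi_i-\kappa u_i),\qquad w_n=\sum_{i<n}\sqrt{h_i}\,(\kappa-\alpha_i)u_i.$$

**Bounding the noise.** Given the schedule, Lemma 1 shows that $\exp(\langle v,W_n\rangle-s_n|v|^2/2)$ is a supermartingale for each $v$. Apply Ville's maximal inequality with $v=c/4$ for each center $c$. Apply it also to the $\mu$-mixture over $v=z-c(z)-\bar z$, where $|v|\le3\eta$. With probability at least $1-2e^{-H}$, for all $n$ and $c$,
$$\langle c,W_n\rangle-\frac{s_n|c|^2}8\le8H,\qquad\int e^{\langle z-c(z)-\bar z,W_n\rangle}d\mu(z)\le e^{H+9s_n\eta^2/2}.$$
Since $|z|^2\ge|c(z)|^2/2-\eta^2$ and $s_n\eta^2\le H$, these inequalities imply
$$G_n:=\ln\int e^{\langle z-\bar z,W_n\rangle-s_n|z|^2/4}\,d\mu(z)\le14H.$$
We call an index *regular* if $G_n\le14H$.

**The potential.** We drop the index $n$. Define
$$F=\ln\int e^{\langle z,\hat Y\rangle-s|z|^2/2}d\mu(z),\qquad U=F-\langle\bar z,W\rangle+10H.$$
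Let $\pi$ be the posterior, with density $e^{\langle z,\hat Y\rangle-s|z|^2/2-F}$ with respect to $\mu$. Its mean is $m=m(s,\hat Y)$. Write $V=\int|z|^2d\pi\ge|m|^2$.

Jensen's inequality on the cell of $0$ gives $F\ge-2H+\langle\bar z,\hat Y\rangle-2s\eta^2$. Hence $U\ge6H-2\eta|w|$, and
$$U\ge0\quad\text{whenever}\quad|w|\le3P\sqrt s.\tag{4}$$
The Gibbs variational principle gives
$$F=\langle m,\hat Y\rangle-\frac{sV}2-\mathrm{KL}(\pi\|\mu),\qquad G\ge\langle m-\bar z,W\rangle-\frac{sV}4-\mathrm{KL}(\pi\|\mu).$$
At a regular index with $|w|\le3P\sqrt s$, we subtract these and use $|m+r|\le H/(P\sqrt s)$:
$$U+\frac{sV}4\le\langle m,w\rangle+24H\le-\langle r,w\rangle+27H.\tag{5}$$
In the first inequality, bound $\langle m,w\rangle$ by $sV/4+|w|^2/s$, or by $sV/8+2|w|^2/s$. With (4), this yields
$$U\le\frac{|w|^2}s+24H,\qquad sV\le336P^2,\qquad\sqrt s\,|r|\le\sqrt{sV}+\frac HP\le20P.\tag{6}$$

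**Short steps.** Consider stage $j$, and write $S=S_j$. Condition on the past at the end of its long step, and suppose that at this time
$$|w|\le\omega\sqrt S.\tag{7}$$
For the analysis, run $2b$ short steps and index the states by $i=0,\dots,2b$. The algorithm follows this run up to the independent index $N_j$. Throughout, $s\in[S,2S]$, $h=\theta^2S/b$ and $\kappa\sqrt h=P\sqrt S/b$. Let $\sigma$ be the first irregular index of the run, or $\infty$ if there is none.

If $i<\sigma$ and $|w_i|\le3P\sqrt S$, then (6) gives $\alpha_i\le20\kappa\theta^2\le\kappa/2$. Therefore $|w_{i+1}-w_i|\le P\sqrt S/b$. By induction,
$$|w_i|\le(\omega+iP/b)\sqrt S\le3P\sqrt S\quad\text{and}\quad U_i\ge0\qquad\text{for all }i\le\min(\sigma,2b).\tag{8}$$

**Drift of the potential.** Let $i<\min(\sigma,2b)$, and let $\mathbb E_i$ denote expectation given the past. We have
$$U_{i+1}-U_i=\ln\int e^{\sqrt h\langle z,\xi-\alpha u\rangle-h|z|^2/2}d\pi(z)-\sqrt h\,\langle\bar z,\xi-\kappa u\rangle.$$
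The last term is centered. Apply Jensen's inequality to the first term and integrate $Z^\perp$ with Lemma 1:
$$\mathbb E_i[U_{i+1}-U_i]\le\ln\int g\big(-\sqrt h\langle z,u\rangle\big)d\pi(z),\qquad g(t)=\mathbb E\,e^{t(\alpha-M)-t^2/2}.$$
We claim that
$$g(t)\le1-(\kappa-\alpha)t+\Gamma t^2\qquad\text{for all }t.$$
For $|t|\le1$, this follows from $g(t)\le e^{-(\kappa-\alpha)t}$ and Taylor's formula. For $|t|\ge1$, it suffices to show that $g\le K$.

- If $t\le0$, this follows from $\mathbb Ee^{-tM}\le Ke^{t^2/2}$.
- If $t\ge0$, note that $M$ is at least the average of two of the projections. Thus $g(t)\le e^{\alpha t-t^2/4}\le e^{\alpha^2}\le K$.

Under $\pi$, the variable $t=-\sqrt h\langle z,u\rangle$ has mean at least $\alpha-\sqrt hH/(P\sqrt S)$ and second moment at most $hV$. Hence
$$\mathbb E_i[U_{i+1}-U_i]\le-\frac{\kappa\alpha}2+\frac Hb+\Gamma hV.$$
By (5) and (8),
$$\Gamma hV\le\frac{4\Gamma h}S\big(3P\sqrt S\,|r|+27H\big)=\frac{\kappa\alpha}4+\frac{9H}{4b}.$$
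Since $\kappa\alpha=P\sqrt S|r_i|/b$, we obtain
$$\mathbb E_i[U_{i+1}-U_i]\le-\frac{P\sqrt S}{4b}\,|r_i|+\frac{4H}b.\tag{9}$$

**The potential becomes small.** Let $\tau$ be the first index with $U_i\le54H$, or $\infty$ if there is none. For $i<\min(\sigma,\tau)$, inequalities (5) and (6) give
$$-\langle r,w\rangle\ge\frac U2+\frac{sV}4\ge27H+\frac{sV}4\ge\frac HP+\sqrt{sV}\ge\sqrt S\,|r|.$$
In particular $r\ne0$ and $\langle u,w\rangle\le-\sqrt S$. The vector $w$ moves in the direction $u$ by at most $P\sqrt S/b\le\sqrt S$, so its norm does not increase. Thus $|w_i|\le\omega\sqrt S$ at these indices, and the display gives $|r_i|\ge U_i/(2\omega\sqrt S)$.

As $4H\le PU_i/(16\omega)$, inequality (9) becomes
$$\mathbb E_iU_{i+1}\le\Big(1-\frac P{16\omega b}\Big)U_i.$$
By (6), $U_0\le(A+24)H$ if $\sigma>0$. Iterating, with the nonnegativity in (8), and using Markov's inequality,
$$\mathbb P\big(b<\min(\sigma,\tau)\big)\le\frac{A+24}{54}\,e^{-P/(16\omega)}\le\frac1A.\tag{10}$$

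**The residual is small at the stopping index.** Sum (9) over $\tau\le i<\min(\sigma,2b)$. When this range is not empty, the potential starts at most at $54H$ and ends nonnegative. Hence
$$\mathbb E\sum_{\tau\le i<\min(\sigma,2b)}\frac{P\sqrt S}{4b}|r_i|\le62H.$$
The index $N_j$ is independent of the run and uniform on $b$ values, so
$$\mathbb E\big[|r_{N_j}|\,\mathbf 1_{\tau\le N_j<\sigma}\big]\le\frac{248H}{P\sqrt S}.\tag{11}$$

**Long steps.** Suppose that $j<L$ and $\tau\le N_j<\sigma$. The next long step has size at most $S'=S_{j+1}$, and $\sqrt{S'}=9P\sqrt S/\omega$. After it,
$$|w|\le3P\sqrt S+\kappa\sqrt{S'}+S'|r_{N_j}|\le\tfrac23\,\omega\sqrt{S'}+S'|r_{N_j}|.$$
So (7) holds for stage $j+1$ unless $|r_{N_j}|>\omega^2/(27P\sqrt S)$. By (11), this happens with probability at most $6696/A$.

For the first stage, the choice of $L$ gives $\sqrt{S_1}\le H/(PR)$. Hence $|w|\le\kappa\sqrt{S_1}+2RS_1\le\omega\sqrt{S_1}$, and (7) holds.

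**Conclusion.** Let $\Omega$ be the event that $X$ lies in a cell of mass at least $e^{-2H}$, all indices of the algorithm are regular, and every stage satisfies (7) and $\tau\le N_j$. Considering the first stage that fails, and using (10) and the last paragraph,
$$\mathbb P(\Omega^c)\le3e^{-H}+6697L/A\le3e^{-H}+\delta.$$
Finally, (11) for the last stage bounds the error by $248H/(P\sqrt{S_L})=248\sqrt2\,\eta\le351\eta$. ∎

### A.6 Proofs of Propositions 6 and 7 and Corollary 8

We apply Lemma 2 at each step, conditionally on $X$ and the past. By Minkowski's inequality, in both versions,
$$\sqrt{\mathbb E\,\mathrm{Len}}\le\Big(\frac{c_K}2\sum_{n<N}\mathbb E\alpha_n^2\Big)^{1/2}+C\sqrt{N\ln K}.\tag{12}$$

**Proposition 6.** The vectors $Z_n$ of Lemma 2 are independent standard Gaussian vectors, independent of $X$. We use them to drive the true process: $Y_{n+1}=Y_n+h_nX+\sqrt{h_n}Z_n$. By (2),
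$$\hat Y_n-Y_n=\sum_{i<n}\sqrt{h_i}\,\zeta_iu_i.$$
The terms are martingale differences, so $\mathbb E|\hat Y_n-Y_n|^2\le(2+\kappa^2/4)s_n$. For $n\ge1$, it follows that
$$\|X-\hat m_n(\hat Y_n)\|_{L_2}\le e_n+\Lambda\sqrt{(2+\kappa^2/4)/s_n}.$$
For $n=0$, the left side equals $e_0$. The case $n=N$ is the distortion bound. The length bound follows from (12), $h_n\le s_n$, and $c_K(2+\kappa^2/4)\le C\ln K$.

**Proposition 7.** Given $X$ and the past, $\xi_n-a_n$ is standard Gaussian. By (2), $(X,\hat Y)$ has the law of $(X,Y)$. Hence $\mathbb E\alpha_n^2=h_ne_n^2$, and the claims follow from (12) and Lemma 2.

**Corollary 8.** Lemma 4 gives
$$I(s_N)\le(1+\lambda)\mathcal R(D),\qquad\mathrm{mmse}(s_N)\le(1+1/\lambda)D,\qquad\hat I\le(1+\gamma)I(s_N)+\tfrac12+\mathcal E.$$
Insert these in Proposition 7, and use $(x+y)^2\le(1+\gamma)x^2+(1+1/\gamma)y^2$. ∎

### A.7 Proof of Proposition 9

We use a sequential form of the likelihood encoder (Song et al., 2016). Under $\mathbb P$, let $X$, the codebooks $\mathcal C$ and the uniform indices $J$ be independent. Define $\ell_n$ and $\bar\ell_n$ as in Lemma 3 with $a=a_n$, noting that $|a_n|^2\le4R^2h\le1$. Set
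$$\frac{d\mathbb Q}{d\mathbb P}=\prod_n\ell_n(J_n),\qquad\frac{d\mathbb Q'}{d\mathbb P}=\prod_n\frac{\ell_n(J_n)}{\bar\ell_n}.$$
Under $\mathbb Q$, we have $X\sim\mu$, and $\xi_n\sim\mathcal N(a_n,I_d)$ given $X$ and the past. By (2), $\hat Y$ is then the true process. Averaging over $J_{N-1},\dots,J_0$ in turn shows that $(X,\mathcal C)$ has the same product law under $\mathbb Q'$ as under $\mathbb P$.

**Two divergences.** Under $\mathbb Q$, the mean of $\bar\ell_n$ given $X$ and the past is the second moment computed in Lemma 3. With $\ln z\le z-1$ and $\sum_n\mathbb E_{\mathbb Q}|a_n|^2=2\hat I$, we get
$$I_{\mathbb Q}(X;\mathcal C)\le\mathrm{KL}(\mathbb Q\|\mathbb Q')=\sum_n\mathbb E_{\mathbb Q}\ln\bar\ell_n\le\chi.\tag{13}$$
Next, $\mathrm{KL}(\mathbb Q\|\mathbb P)=\hat I$, and $\hat Y_N$ is a function of $(\mathcal C,J)$. The chain rule and Lemma 4 give
$$\mathrm{KL}(\mathbb Q_{\mathcal C,J}\|\mathbb P_{\mathcal C,J})=\hat I-I_{\mathbb Q}(X;\mathcal C,J)\le\hat I-I(s_N)\le\Delta:=hR^2/2+\mathcal E.\tag{14}$$

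**Wasserstein bound.** Let $\mu'_{\mathcal C}$ and $\nu'_{\mathcal C}$ be the laws of $X$ and $\hat X$ given $\mathcal C$ under $\mathbb Q$. On $B(0,R)$, we have $W_2^2\le4R^2\,\mathrm{TV}$. Pinsker's inequality, (13) and (14) give, for the norm of $L_2(\mathbb Q)$,
$$\|W_2(\mu,\mu'_{\mathcal C})\|\le2R\chi^{1/4},\qquad\|W_2(\nu'_{\mathcal C},\nu_{\mathcal C})\|\le2R\Delta^{1/4}.$$
Under the transport inequality, (13) bounds the first norm by $\sqrt{2C_T\chi}$. The pair $(X,\hat X)$ is a coupling, so $\|W_2(\mu'_{\mathcal C},\nu'_{\mathcal C})\|\le e_N$.

Finally, $W_2^2(\mu,\nu_{\mathcal C})$ lies in $[0,4R^2]$. By (14), its means under $\mathbb P$ and $\mathbb Q$ differ by at most $4R^2\sqrt\Delta$. The triangle inequality concludes. ∎

### A.8 Proof of Proposition 10

We keep the notation above, with $\Delta=h/2$. Since $K\ge2$, a small $c$ forces $\ln d$ to be large. Let $n_*=\lfloor\ln d/(100h)\rfloor$ and $s_*=n_*h$.

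The quantity $q(s)=\mathbb E\langle X,m(s,Y_s)\rangle=1-\mathrm{mmse}(s)$ is the probability that a posterior draw equals $X$. By Fano's inequality and $I(s)\le s/2$,
$$q(s)\le\frac{s/2+\ln2}{\ln d}\le\frac1{100}\qquad\text{for }s\le s_*.$$
In particular $N>n_*$.

Let $T=\sqrt h\sum_{n<n_*}\sum_kC_n(k)$, and let $\mathcal A$ be the set of basis vectors $v$ with $\langle T,v\rangle\ge s_*/4$. This set depends only on $\mathcal C$. Under $\mathbb P$, we have $T\sim\mathcal N(0,Ks_*I_d)$, so $\mathbb E\mu(\mathcal A)\le16K/s_*$.

Under $\mathbb Q$, the sum $\sum_kC_n(k)$ has law $\mathcal N(a_n,KI_d)$ given $X$ and the past. Therefore
$$\langle T,X\rangle=s_*-h\sum_{n<n_*}\langle X,m_n(\hat Y_n)\rangle+g,\qquad g\sim\mathcal N(0,Ks_*).$$
The subtracted term is nonnegative with mean at most $s_*/100$. The inequalities of Markov and Chebyshev give $\mathbb Q(X\notin\mathcal A)\le1/50+16K/s_*$.

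The function $f=\min(1,\mathrm{dist}(\cdot,\mathcal A))$ is 1-Lipschitz, and equals $1$ on the basis vectors outside $\mathcal A$. By (14) and Pinsker's inequality,
$$\mathbb E_{\mathbb P}f(\hat X)\le\mathbb Q(X\notin\mathcal A)+\sqrt{\mathrm{mmse}(s_N)}+\sqrt h/2.$$
Hence
$$\mathbb E\,W_2(\mu,\nu_{\mathcal C})\ge\mathbb E\int f\,d(\mu-\nu_{\mathcal C})\ge1-\frac1{50}-\frac{32K}{s_*}-\frac32\sqrt c.$$
Since $K/s_*=O(c)$, this is at least $0.9$ for small $c$. ∎
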